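# Global Convergence of the Maximum-Based Normal S-Iteration to Unstable Solutions of Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed maximum-based normal $S$-iteration method (RMNSI) for generalized absolute value equations (GAVEs) converges near a solution without zero components when a local iteration matrix has spectral radius below one. This local condition is shown not to be necessary for global convergence. For every relaxation parameter $\theta\ge0$ and every $\Lambda>1$, a GAVE of order at most 42 is constructed for which the spectral radius equals $\Lambda$, yet RMNSI reaches the solution from every initial vector in finitely many steps of exact arithmetic. The solution is thus a hyperbolic saddle that attracts all orbits. The GAVE is regular, that is, it remains uniquely solvable for every right-hand side. Conversely, global convergence to a solution without zero components forces the local matrix to have no eigenvalue of modulus one and an even number of eigenvalues in each of $(1,\infty)$ and $(-\infty,-1)$. For $\theta\in\{0,1\}$, this gives a complete description of the real nonzero spectra that the linearized maximum-based operator can have under global convergence, for regular GAVEs of unrestricted order. For almost all data, however, the local condition is proved to be necessary.

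**Keywords:** Generalized absolute value equations; Normal S-iteration; Global convergence; Saddle point; Brouwer degree

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equation (GAVE) asks for $x\in\mathbb R^n$ such that

$$Ax-B|x|=b. \tag{1}$$

Systems of this form include linear complementarity problems, and their unique solvability is characterized in [1, 2]. Throughout, $A+B$ is non-singular and $x_+=\max\{0,x\}$. The solutions of (1) are then the fixed points of

$$T(x)=Mx_++c,\qquad M=2(A+B)^{-1}B,\qquad c=(A+B)^{-1}b. \tag{2}$$

This maximum-based formulation is due to Wu et al. [3]. Recently, Sengar et al. [4] combined it with the normal $S$-iteration of Sahu [5]. Their method, RMNSI, uses a parameter $\theta\ge0$ and computes

$$y^{(k)}=(1-\theta)x^{(k)}+\theta T(x^{(k)}),\qquad x^{(k+1)}=T(y^{(k)})=:S_\theta(x^{(k)}). \tag{3}$$

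Two convergence conditions are proved in [4]. With $\eta=\rho(|M|)$, the method converges globally if $\chi_\theta=\eta(|1-\theta|+\theta\eta)<1$. It converges locally to a solution without zero components if the Jacobian $\mathcal R_\theta$ of $S_\theta$ at that solution satisfies $\chi_{\rm loc}(\theta)=\rho(\mathcal R_\theta)<1$. One always has $\chi_{\rm loc}(\theta)\le\chi_\theta$, so $\chi_{\rm loc}(\theta)<1$ looks like the limit of any improvement of the global condition. However, two test problems in [4] have $\chi_{\rm loc}(\theta)=1.0357$, and the computed sequences still converge from the chosen initial vector. This raises the question of whether RMNSI can converge from *every* initial vector when $\chi_{\rm loc}(\theta)>1$.

Earlier work suggests a negative answer. If a $C^1$ iteration has a Jacobian that is invertible everywhere [6], or almost everywhere [7], then a fixed point with an eigenvalue outside the unit circle attracts only a null set. For continuous maps of the line, a globally attracting fixed point is stable [8].

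The known exceptions do not answer the question. Vinograd's equilibrium [9] is unstable and globally attracting, but it is not hyperbolic. Simpson [10] found unstable fixed points of piecewise-linear maps that attract almost every orbit, but they lie on the switching line. Saddles that attract a set of positive measure occur for pulse-coupled oscillators with delay [11] and in an example of Muşat and Boumal [7, Remark 6]. In both, a non-invertible map collapses an open set onto the stable manifold. We use this mechanism as well. The difficulty is to leave no exceptional orbit between the collapsed region and the region where the map is linear. We know of no earlier continuous self-map of $\mathbb R^n$ with a hyperbolic saddle that attracts every orbit.

This paper makes three contributions.

1. For every $\theta\ge0$ and $\Lambda>1$, a regular GAVE is constructed with $\chi_{\rm loc}(\theta)=\Lambda$ on which RMNSI terminates at the solution from every initial vector. Its order is 14 for $\theta\in\{0,1\}$ and 42 otherwise (Theorems 4.1 and 4.2).

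2. Global convergence to a solution without zero components is shown to impose a parity condition on the unstable eigenvalues (Theorem 4.3). For $\theta\in\{0,1\}$ and regular GAVEs of unrestricted order, this determines exactly which real nonzero spectra the Jacobian of $T$ can have (Theorem 4.4). It also shows that the convergence in the two test problems above is not global.

3. The local condition is shown to be necessary for almost all data, even for convergence from one prescribed initial vector (Theorem 4.5). The argument of [6, 7] does not apply here, because $T$ is constant on the negative orthant.

Section 2 fixes the notation, and Section 3 gives the constructions. Section 4 proves the main results, Section 5 works through two examples, and Section 6 lists the conclusions and open questions.

## 2. Preliminaries

Inequalities, absolute values and positive parts are taken component-wise. We write $I$ for the identity matrix, $\boldsymbol e$ for the vector of ones and $\rho$ for the spectral radius. Eigenvalues are counted with algebraic multiplicity, and all arithmetic is exact. A matrix $G$ is an $H_+$-matrix if some vector $\xi>0$ satisfies $g_{ii}\xi_i>\sum_{j\ne i}|g_{ij}|\xi_j$ for all $i$.

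Every map $T(x)=Mx_++c$ is the operator (2) of the GAVE with

$$A=I-\tfrac12M,\qquad B=\tfrac12M,\qquad b=c. \tag{4}$$

We therefore specify our examples through $T$. Note that $S_0=T$, that $S_1=T^2$, and that every solution is a fixed point of $S_\theta$.

**Definition 2.1.** GAVE (1) is *regular* if, with $A$ and $B$ fixed, it has exactly one solution for every right-hand side. A solution is *non-degenerate* if it has no zero component. RMNSI *converges globally* on a given GAVE if there is a solution $x^*$ such that $x^{(k)}\to x^*$ for every $x^{(0)}\in\mathbb R^n$.

For a non-degenerate solution $x^*$, let $D_*$ be the diagonal matrix with entry 1 where $x_i^*>0$ and entry 0 where $x_i^*<0$. Put

$$\pi_\theta(t)=(1-\theta)t+\theta t^2,\qquad \mathcal J_*=MD_*,\qquad \mathcal R_\theta=\pi_\theta(\mathcal J_*),\qquad \chi_{\rm loc}(\theta)=\rho(\mathcal R_\theta).$$

We will use the factorization

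$$1-\pi_\theta(t)=(1-t)(1+\theta t) \tag{5}$$

and three known results.

**Lemma 2.1** ([2]). *GAVE (1) is regular if and only if $I-MD$ is non-singular for every diagonal matrix $D$ with entries in $[0,1]$.*

In [2], the criterion is that $A+BE$ be non-singular for every diagonal $E$ with entries in $[-1,1]$. The two forms agree because $A+B(I-2D)=(A+B)(I-MD)$.

**Lemma 2.2** ([4, proof of Theorem 4.4]). *If $x^*$ is a non-degenerate solution, then $S_\theta(x)-x^*=\mathcal R_\theta(x-x^*)$ for all $x$ in a neighbourhood of $x^*$.*

**Lemma 2.3** (Brouwer degree; see [12, Chapter 6]). *Let $\mathcal B$ be an open ball, and let $F:\overline{\mathcal B}\to\mathcal B$ be continuous with exactly one fixed point. Suppose that $F$ is affine near that point, with linear part $G$, and that $I-G$ is non-singular. Then $\det(I-G)>0$.*

Indeed, the degree of $x\mapsto x-F(x)$ on $\mathcal B$ equals 1 by homotopy invariance, and it also equals the sign of $\det(I-G)$.

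## 3. Maximum-based operators with an unstable solution

We first design a pair of scalar recurrences that are unstable at zero but always reach zero. We then realize them by an operator of the form (2).

Fix $\alpha,\beta>1$ and set

$$\delta=\frac{\min\{\alpha,\beta\}-1}{3},\qquad \varepsilon=(\max\{\alpha,\beta\})^{-14},$$

$$\varphi(t)=\frac{(t-1)_+}{\delta},\qquad \psi_j(t)=(\varphi(t)-j)_+-(\varphi(t)-j-1)_+\quad(j=1,2).$$

These three functions vanish for $t\le1$, and $0\le\psi_j\le1$. For $t\ge\min\{\alpha,\beta\}$, we have $\varphi(t)\ge3$ and $\psi_1(t)=\psi_2(t)=1$. Consider

$$\begin{aligned}
p_k&=\max\{-\alpha p_{k-1},\,f_k\},&\qquad f_k&=\min\{\varepsilon,\;-1+2\varphi(q_{k-3})+\psi_1(p_{k-7})\},\\
q_k&=\max\{-\beta q_{k-1},\,g_k\},& g_k&=\min\{\varepsilon,\;-1+2\varphi(p_{k-4})+\psi_2(p_{k-7})\}.
\end{aligned}\tag{6}$$

Near zero, both sequences alternate in sign and grow geometrically. Once they are large, the $\varphi$-terms push $p$ into the phase opposite to that of $q$ and pull $q$ into the phase of $p$. No arrangement of the two phases can therefore persist. The $\psi$-terms raise the lower bounds $f_k$ and $g_k$ to exactly zero, which stops the oscillations.

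Call an index $k$ a *peak* of a sequence $r$ if $r_k>1$. From (6),

$$f_k\le0\ \text{ unless } k-3\text{ is a peak of }q,\qquad g_k\le0\ \text{ unless }k-4\text{ is a peak of }p. \tag{7}$$

In the next two lemmas, (6) holds for all sufficiently large $k$, and only indices in that range are considered.

**Lemma 3.1.** *Let $(r,h,\gamma)$ denote either $(p,f,\alpha)$ or $(q,g,\beta)$.*

*(a) If $r_k\ge0$, then none of $k+1,k+3,\dots,k+15$ is a peak of $r$. In particular, two peaks of opposite parity are more than 15 apart.*

*(b) If $r_k\ge0$ and $h_{k+1}\le0$, then $r_{k+1}\le0$ and $r_{k+2}\ge0$. If $r_k\ge0$ and $h_{k+1}=0$, then $r_{k+1}=0$.*

*(c) If $h_{k+1}=-1$, then $r_{k+2}\ge\min\{\gamma^2r_k,\gamma\}$. Hence, if $r_k>0$ and $h_{k+1}=h_{k+3}=\dots=-1$, then $r_{k+2i}\ge\gamma$ for all large $i$.*

*Proof.* Since $r_{j+1}\ge-\gamma r_j$ and $h_{j+2}\le\varepsilon$, we have $r_{j+2}\le\max\{\gamma^2r_j,\varepsilon\}$. If $r_k\ge0$, then $r_{k+1}\le\varepsilon$, so $r_{k+1+2i}\le\varepsilon\gamma^{2i}\le1$ for $0\le i\le7$. This proves (a). Part (b) is immediate from (6). In (c), $r_{k+1}=\max\{-\gamma r_k,-1\}$ and $r_{k+2}\ge-\gamma r_{k+1}$. ∎

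The next lemma is the core of the construction.

**Lemma 3.2.** *If real sequences $p$ and $q$ satisfy (6) for all large $k$, then $p_k=q_k=0$ for all large $k$.*

*Proof.* Call a peak $k$ of $p$ *fresh* if none of $k-8,\dots,k-1$ is a peak of $p$. The recurrence is invariant under shifts of the index, so we may move the origin when convenient. The labels (a)–(c) refer to Lemma 3.1.

*Step 1. If $0$ is a fresh peak of $p$, and $q$ has no even peak in $[-2,12]$, then $p_k=q_k=0$ for all $k\ge13$.*

By freshness and (a), $p$ has no odd peak in $[-8,15]$. Hence

$$f_k=-1+\psi_1(p_{k-7})\le0,\qquad g_k=-1+\psi_2(p_{k-7})\le0\qquad(k=1,3,\dots,13).$$

Freshness gives $f_1=f_3=f_5=-1$, so $p_2,p_4,p_6\ge\alpha$ by (c). It follows that

$$f_9=0,\qquad g_6=\varepsilon,\qquad g_{13}=0.$$

Applying (b) from $p_6>0$ gives $p_8\ge0$ and then $p_9=0$. Applying it from $q_6\ge\varepsilon$ gives $q_8,q_{10},q_{12}\ge0$ and then $q_{13}=0$.

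Since $q_6>0$, part (a) and the hypothesis show that $q$ has no peak in $[7,13]$. By (7), $f_k\le0$ for $10\le k\le13$, so $p_9=\dots=p_{13}=0$. For $k\ge14$, we argue by induction. The index $k-3$ is not a peak of $q$, and $k-4$ is not a peak of $p$. Thus $f_k,g_k\le0$, and $p_k=q_k=0$.

*Step 2. If $0$ is a fresh peak of $p$, then $p$ has only finitely many peaks.*

By Step 1, we may assume that $q$ has an even peak $j\in[-2,12]$. We first show that $p_t\ge0$ for some $t\in\{3,9\}$.

- If $-2$ is not a peak of $q$, then $f_1=-1$. Hence $p_2\ge\alpha$ by (c), and $p_9\ge f_9\ge0$.
- If $-2$ is a peak of $q$, we use $g_{-1}=-1$, which follows from freshness. Hence $q_0\ge\beta$ by (c), and $p_3\ge f_3=\varepsilon$.

Let $s$ be the first positive odd peak of $p$, with $s=\infty$ if there is none. By (a), $s\ge17$. By (7), $g_k\le0$ for all odd $k\in[-1,s)$. Repeated use of (b) from $q_j>0$ yields

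$$(-1)^kq_k\ge0\qquad(j\le k<s). \tag{8}$$

Part (a) excludes odd peaks of $q$ in $[1,j]$, so $q$ has no odd peak in $[1,s)$. By (7), $f_k\le0$ for all even $k\in[4,s)$. Repeated use of (b) from $p_t\ge0$ now gives $p_k\le0$ for all even $k\in(t,s)$. Thus $p$ has no peak in $[9,s)$.

If $s=\infty$, we are done. Otherwise, $s$ is a fresh peak because $s-8\ge9$. Moreover, $q_{s-3}\ge0$ by (8), so none of $s-2,s,\dots,s+12$ is a peak of $q$ by (a). Step 1 applies with the origin at $s$.

*Step 3. In every case, $p$ has only finitely many peaks.*

Suppose otherwise. All statements in this step concern sufficiently large indices. By Step 2, no peak is fresh, so successive peaks are at most 8 apart. By (a), they all have the same parity, say even.

Every odd $k$ is then followed by an even peak within 8 steps, so (a) gives $f_k\le p_k<0$. By (6),

$$\varphi(q_k)<\tfrac12,\qquad \psi_1(p_k)<1\qquad(k\text{ even}). \tag{9}$$

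The second inequality implies $\psi_2(p_k)=0$ for even $k$. Since $p$ has no odd peak, $g_k=-1$ for odd $k$. If $q_k>0$ for an even $k$, then (c) contradicts the first inequality in (9). Therefore $g_k\le q_k\le0$ for even $k$, and (6) gives

$$\varphi(p_k)\le\tfrac12\qquad(k\text{ even}). \tag{10}$$

We now have $\varphi(q_k)=\psi_1(p_k)=0$ for even $k$, so $f_k=-1$ for odd $k$. At a peak $k$ of $p$, part (c) gives $p_{k+2}\ge\alpha$. This contradicts (10).

*Step 4. Both sequences vanish eventually.*

By Step 3, $g_k=-1$ and $f_k=\min\{\varepsilon,-1+2\varphi(q_{k-3})\}$ for all large $k$. Suppose that $q_k\ne0$ for such a $k$. Then $q_k>0$ or $q_{k+1}>0$. By (c), $q$ is at least $\beta$ at all large indices of one parity, say even. By (a), it has no large odd peak.

Hence $p_k\ge f_k=\varepsilon$ for large odd $k$, and $f_k=-1$ for large even $k$. Part (c) then gives infinitely many peaks of $p$, contrary to Step 3.

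Thus $q_k=0$ and $f_k=-1$ for all large $k$. A nonzero $p_k$ in this range would make $p_k$ or $p_{k+1}$ positive, and (c) would again give infinitely many peaks. Therefore $p_k=0$ for all large $k$. ∎

We next store the delayed terms of (6) in the components of a vector.

**Construction 3.1** (order 14). For $x\in\mathbb R^{14}$, write

$$z=x_+,\qquad p(x)=z_{13}-z_{11}+\varepsilon,\qquad q(x)=z_{14}-z_{12}+\varepsilon.$$

Define $x'=T_0(x)=M_0x_++c_0$ by

$$\begin{aligned}
x_1'&=(p(x)-1-300z_1)/\delta, &\qquad x_2'&=(q(x)-1-300z_2)/\delta,\\
x_3'&=z_1+1, & x_4'&=z_3,\\
x_5'&=z_4, & x_6'&=z_5-2,\\
x_7'&=z_5-3, & x_8'&=z_5-4,\\
x_9'&=1+\varepsilon-2z_2-z_6+z_7, & x_{10}'&=3+\varepsilon-2z_3-z_7+z_8,\\
x_{11}'&=z_9, & x_{12}'&=z_{10},\\
x_{13}'&=-\alpha p(x)+z_9-\varepsilon, & x_{14}'&=-\beta q(x)+z_{10}-\varepsilon.
\end{aligned}\tag{11}$$

Substitution shows that

$$v^*=(-\delta^{-1},-\delta^{-1},1,1,1,-1,-2,-3,1+\varepsilon,1+\varepsilon,1+\varepsilon,1+\varepsilon,1,1)^{\mathsf T}$$

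is a non-degenerate fixed point, with $p(v^*)=q(v^*)=0$.

**Remark 3.1.** The terms $-300z_1$ and $-300z_2$ make the GAVE regular. They do not disturb the recurrence, because neither $p$ nor $q$ can have two consecutive peaks.

For an arbitrary $\theta>0$, we enlarge $T_0$ so that RMNSI runs two independent copies of its iteration.

**Construction 3.2** (order 42). Let $\kappa=1$ if $0<\theta<1$, and let $\kappa=0$ if $\theta\ge1$. For $x=(v,w,\bar w)\in(\mathbb R^{14})^3$, put

$$\omega(x)=w_+-\kappa\bar w_+-\boldsymbol e,\qquad \zeta(x)=(1-\theta^{-1})\,\omega(x)+\theta^{-1}v_+,$$

and define

$$T(x)=\bigl(M_0\,\omega(x)+c_0,\ \ \boldsymbol e+\zeta(x),\ \ -\boldsymbol e-\zeta(x)\bigr). \tag{12}$$

This map is affine in $x_+$, so it has the form (2). At $x^*=(v^*,\boldsymbol e+v^*_+,-\boldsymbol e-v^*_+)$, we have $\omega=\zeta=v^*_+$. Hence $x^*$ is a non-degenerate fixed point.

## 4. Convergence analysis

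We first prove that RMNSI converges globally on both constructions. We then derive the restrictions that global convergence does impose, and identify two settings in which the local condition is necessary.

**Theorem 4.1.** *For all $\alpha,\beta>1$, the GAVE defined by (4) and Construction 3.1 has the following properties.*

*(i) The matrix $I-M_0D$ is non-singular for every diagonal $D$ with entries in $[0,2)$. The GAVE is regular, and $A-B$ is an $H_+$-matrix.*

*(ii) The nonzero eigenvalues of $\mathcal J_*$ at the solution $v^*$ are $-\alpha$ and $-\beta$. Thus $\chi_{\rm loc}(0)=\max\{\alpha,\beta\}$ and $\chi_{\rm loc}(1)=\max\{\alpha,\beta\}^2$.*

*(iii) For $\theta\in\{0,1\}$, RMNSI reaches $v^*$ in finitely many steps from every initial vector.*

*Proof.* (i) Write $M_0=(m_{ij})$ and let

$$\xi=(1,1,2,4,8,16,16,16,72,72,144,144,144,144)^{\mathsf T}.$$

The nonzero diagonal entries of $M_0$ are $m_{1,1}=m_{2,2}=-300/\delta$, $m_{13,13}=-\alpha$ and $m_{14,14}=-\beta$. For $i=1,\dots,14$, the sums $\sum_{j\ne i}|m_{ij}|\xi_j$ equal

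$$\tfrac{288}{\delta},\ \tfrac{288}{\delta},\ 1,\ 2,\ 4,\ 8,\ 8,\ 8,\ 34,\ 36,\ 72,\ 72,\ 72+144\alpha,\ 72+144\beta.$$

Each is at most $(\tfrac12-m_{ii})\xi_i$. For $0\le d_i<2$, it follows that

$$(1-d_im_{ii})\xi_i-d_i\sum_{j\ne i}|m_{ij}|\xi_j\ge\Bigl(1-\frac{d_i}2\Bigr)\xi_i>0.$$

Hence $I-DM_0$ is an $H_+$-matrix, and $\det(I-M_0D)=\det(I-DM_0)\ne0$. Lemma 2.1 gives regularity. Taking $D=I$ gives the claim on $A-B=I-M_0$.

(ii) The entries of $M_0$ above the diagonal occur only in rows 1 and 2. Columns 1 and 2 of $\mathcal J_*$ vanish because $v_1^*,v_2^*<0$. The trailing $12\times12$ block of $\mathcal J_*$ is lower triangular, with diagonal $(0,\dots,0,-\alpha,-\beta)$.

(iii) Since $S_1=T_0^2$, it suffices to consider $x^{(k+1)}=T_0(x^{(k)})$. Put

$$z^{(k)}=x^{(k)}_+,\quad p_k=p(x^{(k)}),\quad q_k=q(x^{(k)}),\quad f_k=\varepsilon-z_9^{(k-1)},\quad g_k=\varepsilon-z_{10}^{(k-1)}.$$

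For $k\ge1$, components 11 and 13 of (11) give

$$p_k=(-\alpha p_{k-1}-f_k)_++f_k=\max\{-\alpha p_{k-1},f_k\}.$$

In the same way, $q_k=\max\{-\beta q_{k-1},g_k\}$. By definition, $f_k,g_k\le\varepsilon$.

We claim that $z_1^{(k+1)}=\varphi(p_k)$ for $k\ge1$. This is clear if $z_1^{(k)}=0$. If $z_1^{(k)}>0$, then $p_{k-1}>1$, so $p_k\le\varepsilon<1$ and both sides vanish. Likewise, $z_2^{(k+1)}=\varphi(q_k)$. Components 3 to 8 then give, for $k\ge1$,

$$z_3^{(k+2)}=z_4^{(k+3)}=z_5^{(k+4)}=1+\varphi(p_k),\qquad z_{5+j}^{(k+5)}=(\varphi(p_k)-j)_+\quad(j=1,2,3).$$

For $k\ge8$, components 9 and 10 yield

$$\begin{aligned}
f_k&=\varepsilon-\bigl(1+\varepsilon-2\varphi(q_{k-3})-\psi_1(p_{k-7})\bigr)_+,\\
g_k&=\varepsilon-\bigl(1+\varepsilon-2\varphi(p_{k-4})-\psi_2(p_{k-7})\bigr)_+.
\end{aligned}$$

Thus (6) holds for $k\ge8$. By Lemma 3.2, $p_k=q_k=0$ for all large $k$, and hence $z_1^{(k)}=z_2^{(k)}=0$ for all large $k$. Reading the components of (11) in order shows that each eventually equals the corresponding component of $v^*$. ∎

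The same behaviour occurs for every positive relaxation parameter.

**Theorem 4.2.** *Let $\theta>0$ and $\alpha,\beta>1$. The GAVE defined by (4) and Construction 3.2 is regular. The nonzero eigenvalues of $\mathcal R_\theta$ at its solution $x^*$ are $-\alpha,-\alpha,-\beta,-\beta$, so $\chi_{\rm loc}(\theta)=\max\{\alpha,\beta\}$. RMNSI with this $\theta$ reaches $x^*$ in finitely many steps from every initial vector.*

*Proof.* *Regularity.* Let $M$ be the matrix of (12), and let $D=\operatorname{diag}(D_1,D_2,D_3)$ be diagonal with entries in $[0,1]$. Suppose that $a=(a_1,a_2,a_3)$ satisfies $a=MDa$. Then $a_3=-a_2$. With $\Gamma=D_2+\kappa D_3$, the other two blocks read

$$a_1=M_0\Gamma a_2,\qquad (\theta I+(1-\theta)\Gamma)a_2=D_1a_1.$$

Let $\gamma$ be a diagonal entry of $\Gamma$. Then $\gamma\in[0,2]$ if $\theta<1$, and $\gamma\in[0,1]$ if $\theta\ge1$. In both cases, $\theta+(1-\theta)\gamma>0$. The ratio $\gamma/(\theta+(1-\theta)\gamma)$ is at most $2/(2-\theta)<2$ in the first case and at most 1 in the second.

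Hence $\Gamma a_2=D'a_1$ for a diagonal $D'$ with entries in $[0,2)$. Theorem 4.1(i) gives $a_1=0$, and so $a=0$. Lemma 2.1 gives regularity.

*Spectrum.* Let $D_0$ be the matrix $D_*$ associated with $v^*$. The third block column of $\mathcal J_*$ vanishes, so only its leading two-by-two block matrix $J$ contributes nonzero eigenvalues. We have

$$\pi_\theta(J)=J\bigl((1-\theta)I+\theta J\bigr)=
\begin{pmatrix}0&M_0\\ \theta^{-1}D_0&(1-\theta^{-1})I\end{pmatrix}
\begin{pmatrix}(1-\theta)I&\theta M_0\\ D_0&0\end{pmatrix}
=\begin{pmatrix}M_0D_0&0\\0&D_0M_0\end{pmatrix}.$$

The two diagonal blocks have the same eigenvalues, which are given by Theorem 4.1(ii).

*Termination.* We first show that

$$\omega(v,w,\bar w)=w-\boldsymbol e\quad\text{at the points }x^{(k)}\text{ and }y^{(k)},\qquad k\ge1. \tag{13}$$

Suppose that $\theta<1$. Every value of $T$ satisfies $\bar w=-w$, and so does every affine combination of such values. Thus (13) follows from $w_+-(-w)_+=w$.

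Suppose that $\theta\ge1$, and write $x^{(k)}=(v,w,\bar w)$ with $k\ge0$. The second block of $y^{(k)}$ is

$$(\theta-1)(w_+-w)+v_++\boldsymbol e\ge\boldsymbol e.$$

Hence $\zeta(y^{(k)})\ge0$, and the second block of $x^{(k+1)}$ is also at least $\boldsymbol e$. This proves (13).

Let $v^{(k)}$ and $\tilde v^{(k)}$ be the first blocks of $x^{(k)}$ and $y^{(k)}$. For $k\ge1$, equation (13) gives

$$\omega(y^{(k)})=(1-\theta)\omega(x^{(k)})+\theta\zeta(x^{(k)})=v^{(k)}_+.$$

Consequently,

$$v^{(k+1)}=T_0(v^{(k)}),\qquad \omega(x^{(k+1)})=\zeta(y^{(k)})=(1-\theta^{-1})v^{(k)}_++\theta^{-1}\tilde v^{(k)}_+, \tag{14}$$

and therefore

$$\tilde v^{(k+1)}=(1-\theta)v^{(k+1)}+\theta\bigl(M_0\,\omega(x^{(k+1)})+c_0\bigr)=T_0(\tilde v^{(k)}).$$

By Theorem 4.1(iii), $v^{(k)}=\tilde v^{(k)}=v^*$ for all large $k$. Then $\zeta(y^{(k)})=v^*_+$ by (14), and $x^{(k+1)}=x^*$. ∎

Global convergence thus places no bound on the size of the unstable eigenvalues. It does restrict their number. The proof of part (ii) below uses the standard absorbing-set argument of asymptotic fixed-point theory; see [13, 14].

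**Theorem 4.3.** *Let $\theta\ge0$, and suppose that RMNSI converges globally to a non-degenerate solution $x^*$. Then:*

*(i) $\mathcal R_\theta$ has no eigenvalue of modulus one;*

*(ii) the numbers $\nu_+$ and $\nu_-$ of its eigenvalues in $(1,\infty)$ and $(-\infty,-1)$ are both even;*

*(iii) it has at least one eigenvalue of modulus less than one.*

*Proof.* Write $S=S_\theta$ and $R=\mathcal R_\theta$.

(i) Suppose that $Ru=\lambda u$ with $u\ne0$ and $|\lambda|=1$. The sequences $R^k\operatorname{Re}u$ and $R^k\operatorname{Im}u$ are bounded, and at least one does not tend to zero. By Lemma 2.2, a small multiple of that sequence is the error sequence of an orbit of $S$. This contradicts global convergence.

(ii) Let $\mathcal O$ be the open unit ball centred at $x^*$. The open sets $S^{-k}(\mathcal O)$, $k\ge1$, cover $\mathbb R^n$. For each compact set $X$, there is therefore an integer $N(X)$ such that every orbit starting in $X$ visits $\mathcal O$ at some time in $[1,N(X)]$. In particular, every orbit starting in $\overline{\mathcal O}$ stays in the compact set

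$$Y=\bigcup_{j=0}^{N(\overline{\mathcal O})}S^j(\overline{\mathcal O}).$$

Choose an open ball $\mathcal B\supset Y$. Then $S^k(\overline{\mathcal B})\subset\mathcal B$ for all $k\ge N(\overline{\mathcal B})$.

Global convergence implies that $x^*$ is the only fixed point of $S^k$. By part (i) and Lemmas 2.2 and 2.3, $\det(I-R^k)>0$ for all large $k$. Each conjugate pair of non-real eigenvalues contributes a positive factor to this determinant. Its sign is therefore $(-1)^{\nu_+}$ for odd $k$ and $(-1)^{\nu_++\nu_-}$ for even $k$. This proves (ii).

(iii) Suppose that all eigenvalues have modulus greater than one. By Lemma 2.2, an orbit can converge to $x^*$ only by reaching it. Thus $\tau(x)=\min\{k:S^k(x)=x^*\}$ is finite everywhere. The sets $\{\tau\le k\}$ are closed. Since $R$ is non-singular, $\tau(x)\to\infty$ as $x\to x^*$ with $x\ne x^*$.

Let $L$ be a closed segment on which $\tau$ is not constant, such as one with endpoint $x^*$. Put $k=\min_L\tau$. There are $a,a'\in L$ with $\tau(a)=k$ and $\tau>k$ on $(a,a']$. On this half-open segment, $\tau(x)=k+\tau(S^k(x))\to\infty$ as $x\to a$. It therefore contains a closed segment on which $\tau$ is non-constant and exceeds $k$.

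Repeating this step gives nested closed segments on which the minimum of $\tau$ tends to infinity. At a common point, $\tau$ cannot be finite, which is a contradiction. ∎

**Corollary 4.1.** *If $n\le2$ and RMNSI converges globally to a non-degenerate solution, then $\chi_{\rm loc}(\theta)<1$.*

*Proof.* By Theorem 4.3, the number of eigenvalues of modulus at least one is even and smaller than $n$. It is therefore zero. ∎

The value $\theta=0$ gives the basic maximum-based iteration, and $\theta=1$ minimizes the global bound $\chi_\theta$ when $\eta<1$. For these two values and real spectra, the necessary conditions and the construction match.

**Theorem 4.4.** *Let $\theta\in\{0,1\}$, and let $\lambda_1,\dots,\lambda_r$ be nonzero real numbers. The following statements are equivalent.*

*(i) There is a regular GAVE, of some order, on which RMNSI converges globally to a non-degenerate solution whose matrix $\mathcal J_*$ has exactly the nonzero eigenvalues $\lambda_1,\dots,\lambda_r$.*

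*(ii) Every $\lambda_i$ is less than $1$, none equals $-1$, and an even number of them are less than $-1$.*

*Proof.* Assume (i). By Lemma 2.1, $I-t\mathcal J_*$ is non-singular for $0\le t\le1$, so every $\lambda_i$ is less than 1. Theorem 4.3(i) excludes $-1$. The number of $\lambda_i<-1$ equals $\nu_-$ if $\theta=0$ and $\nu_+$ if $\theta=1$. It is even by Theorem 4.3(ii).

Assume (ii). Arrange the numbers below $-1$ in pairs $(-\alpha,-\beta)$, and take Construction 3.1 for each pair. For each remaining $\lambda_i$, take the scalar contraction $x\mapsto\lambda_ix_++1-\lambda_i$, whose fixed point is 1. By Theorem 4.1 and Lemma 2.1, the direct sum of these operators satisfies (i). ∎

The constructions concern one right-hand side. If convergence is required for all right-hand sides, the parity condition applies to every sign pattern and becomes stronger.

**Corollary 4.2.** *Let $\theta=0$ or $3-2\sqrt2<\theta<3+2\sqrt2$. Fix $A$ and $B$, and suppose that RMNSI converges globally for every $b$. Then $\chi_{\rm loc}(\theta)<1$ at every non-degenerate solution for which $\mathcal J_*$ has a real spectrum.*

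*Proof.* Since $S_1=S_0^2$, the case $\theta=0$ follows from the case $\theta=1$. Let $\theta>0$. The hypothesis implies regularity. By Lemma 2.1 and continuity, $\det(I-MD)>0$ for all diagonal $D$ with entries in $[0,1]$.

If $D$ has entries in $\{0,1\}$, choose $b$ so that $(2D-I)\boldsymbol e$ is the solution. Theorem 4.3 and (5) give

$$\det(I-MD)\det(I+\theta MD)>0.$$

Thus $\det(I+\theta MD)>0$. This determinant is affine in each diagonal entry of $D$, so it is positive whenever these entries lie in $[0,1]$.

Taking $D=tD_*$ with $0\le t\le1$ in both determinants shows that all real eigenvalues of $\mathcal J_*$ lie in $(-1/\theta,1)$. On that interval,

$$-1<-\frac{(1-\theta)^2}{4\theta}\le\pi_\theta<1,$$

where the first inequality is the assumption on $\theta$. ∎

Finally, we show that convergence to an unstable solution requires exceptional data.

**Theorem 4.5.** *Fix $n$, $\theta\ge0$ and $x^{(0)}\in\mathbb R^n$. For Lebesgue-almost every $(A,B,b)$, the following holds: if the RMNSI sequence starting at $x^{(0)}$ converges to a solution $x^*$, then $x^*$ is non-degenerate and $\chi_{\rm loc}(\theta)<1$.*

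*Proof.* Let $\mathbb F$ be the countable subfield of $\mathbb R$ generated by $\theta$ and the entries of $x^{(0)}$. Outside a null set, the entries of $(M,c)$ are algebraically independent over $\mathbb F$. The smooth map

$$(C,M,c)\mapsto(A,B,b)=(C-\tfrac12CM,\ \tfrac12CM,\ Cc)$$

sends null sets to null sets, so we may assume this independence. Let $\mathbb F[M,c]$ be the polynomial ring in these entries, and let $\mathbb K\subset\mathbb R$ be its field of fractions.

Let $P=\{i:x_i^*>0\}$, and let $D$ be its diagonal indicator matrix. Then $(I-MD)x^*=c$. The determinant of $I-MD$ and the entries of $\operatorname{adj}(I-MD)c$ are nonzero polynomials, as the substitution $M=0$ shows. Hence all entries of $x^*$ are nonzero elements of $\mathbb K$.

If $P$ is empty, then $\mathcal R_\theta=0$. Otherwise, let $G=M_{PP}$ be the principal submatrix of order $r=|P|$. The columns of $\mathcal J_*$ outside $P$ vanish, so $\chi_{\rm loc}(\theta)=\rho(\pi_\theta(G))$. Choose $k$ so large that the iterates from $x^{(k)}$ onward lie in the neighbourhood of Lemma 2.2, and put $u=(x^{(k)}-x^*)_P\in\mathbb K^r$. Then

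$$\pi_\theta(G)^ju\to0\qquad(j\to\infty). \tag{15}$$

By (2) and (3), the entries of $x^{(k)}$ belong to $\mathbb F[M,c]$. If $u=0$, then $(I-G)x_P^{(k)}=c_P$ is a polynomial identity. Substituting $M=I$ gives $c_P=0$, which is impossible. Thus $u\ne0$.

The characteristic polynomial of $G$ is irreducible over $\mathbb K$. Otherwise, Gauss's lemma would factor it into monic polynomials of positive degree over $\mathbb F[M,c]$. Substitute for $G$ the companion matrix of $t^r-s$, where $s$ is an indeterminate, and set the other variables to zero. This would factor $t^r-s$, which is irreducible in $\mathbb F[s,t]$.

The minimal polynomial of the nonzero vector $u$ with respect to $G$ therefore has degree $r$. Hence $u,Gu,\dots,G^{r-1}u$ form a basis of $\mathbb K^r$, and so of $\mathbb R^r$. Since $G$ commutes with $\pi_\theta(G)$, (15) holds with $u$ replaced by any of these vectors. It follows that $\rho(\pi_\theta(G))<1$. ∎

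## 5. Examples

The first example traces an orbit of Construction 3.1. The second applies Theorem 4.3 to the test problems mentioned in the introduction. All values follow from closed formulas.

**Example 5.1.** Take $\theta=0$ and $\alpha=\beta=4$, so that $\delta=1$, $\varepsilon=4^{-14}$ and $\chi_{\rm loc}(0)=4$. For an integer $N\ge1$, obtain $x^{(0)}$ by adding $\frac52\cdot16^{-N}$ to component 13 of $v^*$. The error in this component is multiplied by $-4$ at each of the first $2N$ steps. Table 1 shows what follows. Both sequences vanish from $k=2N+13$ onward, and the remaining components then return to those of $v^*$. Since $N$ is arbitrary, the number of iterations is unbounded on every neighbourhood of the solution.

*Table 1. Return to the unstable solution in Example 5.1.*

| $k-2N$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
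| $p_k$ | $5/2$ | $-1$ | $4$ | $-1$ | $4$ | $-1$ | $4$ | $-1/2$ | $2$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $q_k/\varepsilon$ | $0$ | $0$ | $0$ | $0$ | $1$ | $-4$ | $16$ | $-64$ | $256$ | $0$ | $1$ | $0$ | $1$ | $0$ |

**Example 5.2** ([4, Examples 5.4 and 5.5], with $m=10$, $\mu=0$ and $\theta=0.7$). Here $A=V+3.2I$ and $B=3.2I-V$, where $V$ is the five-point Laplacian on a $10\times10$ grid. Its eigenvalues are

$$4-2\cos\frac{i\pi}{11}-2\cos\frac{j\pi}{11},\qquad 1\le i,j\le10.$$

The solutions of both problems are positive, so $\mathcal J_*=I-V/3.2$. By (5), an eigenvalue of $\mathcal R_\theta$ exceeds 1 exactly when the corresponding eigenvalue of $V$ exceeds $3.2(1+1/0.7)\approx7.771$. The largest eigenvalue of $V$ is simple and is approximately $7.838$. The next is approximately $7.601$. Thus $\nu_+=1$, and Theorem 4.3 shows that RMNSI does not converge globally on either problem.

This agrees with the convergence observed in [4] from $x^{(0)}=\boldsymbol e$. Reversing the order of the ten blocks of the vector commutes with $V$ and with $x\mapsto x_+$, and it fixes $b$, $x^*$ and $\boldsymbol e$. The same reversal changes the sign of the unstable eigenvector. In exact arithmetic, the errors of that particular sequence therefore stay orthogonal to this eigenvector.

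## 6. Conclusions and future directions

We have examined how far the convergence conditions of RMNSI can be weakened at a non-degenerate solution. The findings are as follows.

1. For every $\theta\ge0$, global convergence on a regular GAVE is compatible with an arbitrarily large local convergence factor. No upper bound on $\chi_{\rm loc}(\theta)$ is necessary in general.

2. A parity condition on the real unstable eigenvalues is always necessary. For $\theta\in\{0,1\}$, it leads to an exact description of the attainable real nonzero spectra of $\mathcal J_*$ for regular GAVEs.

3. The local condition is necessary for $n\le2$ and for almost all data. It is also necessary when $\mathcal J_*$ has a real spectrum, $\theta$ is as in Corollary 4.2, and convergence is required for every right-hand side.

Several questions remain open. Theorem 4.4 does not cover non-real spectra or other values of $\theta$. For $\theta\in\{0,1\}$, the smallest order of a GAVE with an unstable, globally attracting non-degenerate solution lies between 3 and 14. We also do not know whether RMNSI can converge globally for every right-hand side when some sign pattern has unstable non-real eigenvalues.

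## References

[1] J. Rohn, A theorem of the alternatives for the equation $Ax+B|x|=b$, Linear Multilinear Algebra 52 (2004) 421–426.

[2] S. Wu, S. Shen, On the unique solution of the generalized absolute value equation, Optim. Lett. 15 (2021) 2017–2024.

[3] S. Wu, D. Han, C. Li, A class of maximum-based iteration methods for the generalized absolute value equation, preprint (2024).

[4] A. K. S. Sengar, B. Kumar, Deepmala, A relaxed maximum-based normal $S$-iteration method for generalized absolute value equations, arXiv:2610.06154 (2026).

[5] D. R. Sahu, Applications of the S-iteration process to constrained minimization problems and split feasibility problems, Fixed Point Theory 12 (2011) 187–204.

[6] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.

[7] A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804 (version of September 2026).

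[8] H. Sedaghat, The impossibility of unstable, globally attracting fixed points for continuous mappings of the line, Amer. Math. Monthly 104 (1997) 356–358.

[9] R. E. Vinograd, The inadequacy of the method of characteristic exponents for the study of nonlinear differential equations, Mat. Sb. 41 (1957) 431–438 (in Russian).

[10] D. J. W. Simpson, The stability of fixed points on switching manifolds of piecewise-smooth continuous maps, arXiv:1612.02932 (2016).

[11] P. Ashwin, M. Timme, Unstable attractors: existence and robustness in networks of oscillators with delayed pulse coupling, Nonlinearity 18 (2005) 2035–2060.

[12] J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, SIAM, Philadelphia, 2000.

[13] F. E. Browder, On a generalization of the Schauder fixed point theorem, Duke Math. J. 26 (1959) 291–303.

[14] J. K. Hale, Asymptotic Behavior of Dissipative Systems, American Mathematical Society, Providence, 1988.
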